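# The Minimax Price of Symmetrizing the Kullback–Leibler Divergence in Misspecified Model Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Seghouane and Amari showed that, for correctly specified models, the Akaike information criterion (AIC) is asymptotically unbiased for ranking functions built from the average, geometric, and harmonic means of the two Kullback–Leibler divergences. This paper determines how far that equivalence extends under misspecification. The data are independent and identically distributed on a nonatomic space, and the candidates are nested, regular, compact curved exponential families. Guarantees are uniform over true densities that lie within a bounded factor of a model density and share its sufficient-statistic means; no smoothness is imposed. Suppose that the best approximation in each family is unique, and let $R$ be the largest likelihood ratio of the one in the largest family to the others. The smallest oracle constant of any procedure is exactly $R$ for the average and harmonic means, and exactly $\sqrt R$ for the geometric mean. When $R$ is finite, AIC attains the optimal constant for all monotone homogeneous means at once, and no symmetric mean has a constant below $\sqrt R$. When the true density is within a factor $1\pm\epsilon$ of the model and $\epsilon\to0$, the minimax bias for the three means is $n\epsilon^3/24+o(1+n\epsilon^3)$, again attained by AIC. A uniformly asymptotically unbiased criterion therefore exists if and only if $\epsilon=o(n^{-1/3})$.**

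***Index Terms*—Akaike information criterion (AIC), geometric mean, Kullback–Leibler divergence, minimax lower bound, misspecification, model selection.**

## I. Introduction

The models fitted to a data set seldom contain the density that generated it. A selection criterion should therefore be judged by its behavior when all the candidates are approximations. Two questions arise. The first is whether the criterion estimates its ranking function without bias. The second is whether the selected model is nearly as good as the best candidate.

For the directed Kullback–Leibler divergence, which underlies AIC [1], both questions have been studied at length. The bias under misspecification is treated in [2]–[4]. Oracle results with leading constant tending to one go back to [5] and were obtained for the Kullback–Leibler loss in [6].

Symmetric divergences were brought into model selection because the reverse divergence is thought to be more sensitive to underfitting. The Kullback information criterion (KIC) [7] uses the sum of the two directed divergences, and other symmetrizations appear in [8]. Seghouane and Amari [9] ranked models by the average, geometric, and harmonic means. They proved that AIC is asymptotically unbiased for all three when the candidate contains the true density. They offered this as an explanation of the behavior of AIC among underfitted models, and suggested that the three means could support better criteria.

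The closest later results that I know of address different questions. For selection from a finite list in total variation, the oracle constant $3$ of [10] is optimal, and it falls to $2$ if any density may be returned [11]. The extension to $f$-divergences is raised as a question in [11]. Bec, Le Corre, and Garivier [12] proved that, among smooth $f$-divergences, only the Kullback–Leibler divergence always makes moment matching a best approximation in the associated family. Their result does not measure the loss incurred with another divergence, or show whether another use of the data could avoid it.

This paper answers both questions in the minimax sense for means of the two divergences. For the families of Section II, the optimal oracle constant and the leading term of the minimax bias are found in closed form, and AIC attains both. The three means, which agree to first order in [9], now separate: the constant of the geometric mean is the square root of that of the other two.

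The main new tool is an inequality among three densities that needs no bound on the true density. It is proved by pointwise domination, a method used systematically for two densities in [13]. The lower bounds use perturbations too fine for the sample to detect, a classical idea in the estimation of density functionals [14], [15].

Section II introduces the setting and the inequality. Section III gives the optimal oracle constant, and Section IV the minimax bias. Polynomial regression is worked out in Section V, and Section VI concludes. The proofs are in the appendices.

## II. AIC Criterion and Means of the Directed Divergences

Let $y_1,\ldots,y_n$ be independent with density $p$ with respect to a nonatomic $\sigma$-finite measure $\mu$. Write

$$I(p,q)=\int p\ln\frac pq\,d\mu,\qquad V(p,q)=\frac12\int|p-q|\,d\mu .$$

A *mean* is a continuous function $m$ on $[0,\infty)^2$ that is nondecreasing in each argument, is homogeneous of degree one, and satisfies $m(1,1)=1$. It is extended to infinite arguments by monotone limits. The associated loss is

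$$L_m(p,q)=m\big(I(p,q),I(q,p)\big).$$

A mean lies between its arguments, so Pinsker's inequality gives $L_m\ge 2V^2$. The $\alpha$-means of [9] are

$$m_\alpha(a,b)=\left[\frac{a^{(1-\alpha)/2}+b^{(1-\alpha)/2}}2\right]^{2/(1-\alpha)},$$

defined by limits at $\alpha=1,\pm\infty$. The average, geometric, and harmonic means correspond to $\alpha=-1,1,3$.

*Assumption A:* The candidates are

$$q_\theta(y)=\exp\{\beta(\theta)^\top t(y)-\psi(\theta)\},\qquad\theta\in\Theta,$$

where $t$ is finite dimensional and $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The map $\beta$ is smooth near $\Theta$, with values in the interior of $\{b:\int e^{b^\top t}d\mu<\infty\}$. Distinct parameters give distinct densities, and the Fisher information is nonsingular. The family of dimension $k$ is the set $\Theta_k$ of points of $\Theta$ whose last $d-k$ coordinates vanish. The index $k$ ranges over a set $\mathcal K\subset\{1,\ldots,d\}$ containing $d$, and each $\Theta_k$ is nonempty.

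With $\hat\theta_k$ a maximum-likelihood estimate on $\Theta_k$,

$$\mathrm{AIC}_k=-2\sum_{i=1}^n\ln q_{\hat\theta_k}(y_i)+2k .$$

The likelihood controls the directed divergence $I(p,q)$. The next result transfers that control to the reverse divergence.

*Proposition 1:* Let $p,q,r$ be positive densities with $q\le Rr$, where $1\le R<\infty$. If the four divergences below are finite, then

$$I(q,p)\le R\,I(r,p)+\sqrt R\,\big[I(p,q)-I(p,r)\big].\tag{1}$$

*Proof:* Given in Appendix I.

For $p=r$, (1) becomes a bound for two densities, of which sharper forms are known [13, Sec. IV]. The point of (1) is that $p$ is free.

Define

$$C_m(R)=\sup_{x>0}\frac{m(1,Rx)}{m(1,x)},\qquad C_m(\infty)=\sup_{R<\infty}C_m(R).$$

Under the conditions of Proposition 1,

$$I(p,q)\le I(p,r)\quad\Longrightarrow\quad L_m(p,q)\le C_m(R)\,L_m(p,r).\tag{2}$$

*Proposition 2:* Let $1\le R<\infty$. Then

$$C_{m_\alpha}(R)=\begin{cases}\sqrt R,&\alpha=1\\ R,&\alpha\ne1.\end{cases}$$

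Every symmetric mean satisfies $\sqrt R\le C_m(R)\le R$. The geometric mean is the only symmetric mean with $C_m(R)=\sqrt R$ for all $R\ge1$.

*Proof:* Given in Appendix I.

## III. AIC Criterion and the Optimal Oracle Constant

A *procedure* is any measurable, possibly randomized, rule that maps the sample to a density $\hat q$. This covers model selection, model averaging, and nonparametric estimation. No procedure improves on the constant in (2).

*Proposition 3:* Let $q,r$ be positive densities with $I(q,r)$ and $I(r,q)$ finite, and let $t$ be a $q$-integrable vector statistic. Let $0\le C<C_m(\operatorname{ess\,sup}q/r)$. There are $K<\infty$ and $\eta>0$ such that, for every $n$ and every procedure,

$$\sup_pP_p\big\{L_m(p,\hat q)>C\min[L_m(p,q),L_m(p,r)]+\eta\big\}\ge\frac12 .$$

The supremum is over the densities with $K^{-1}\le p/q\le K$ and $E_pt=E_qt$.

*Proof:* Given in Appendix II.

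For the nested families, fix $\theta_0\in\Theta$, put $q_0=q_{\theta_0}$, and write $E_0$ for expectation under $q_0$. Consider the true densities

$$\mathcal F_K=\{p:\ K^{-1}\le p/q_0\le K,\ E_pt=E_0t\}.$$

They satisfy the Pythagorean identity [16]

$$I(p,q_\theta)=I(p,q_0)+I(q_0,q_\theta),\tag{3}$$

because $\ln(q_0/q_\theta)$ is affine in $t$. Thus $q_0$ is the best approximation of $p$ in the largest family, in the directed sense. The best approximation in $\Theta_k$ is a minimizer $\theta_k^*$ of $I(q_0,q_\theta)$. Let

$$e_n(\hat q;C,K,\eta)=\sup_{p\in\mathcal F_K}P_p\Big\{L_m(p,\hat q)>C\min_{k\in\mathcal K}L_m(p,q_{\hat\theta_k})+\eta\Big\}.$$

*Proposition 4:* Let Assumption A hold, let $m$ be a mean, and suppose that each $\theta_k^*$ is unique. Put

$$R=\max_{k\in\mathcal K}\ \operatorname{ess\,sup}\frac{q_0}{q_{\theta_k^*}}\in[1,\infty].$$

(a) If $R<\infty$, the fitted model $\hat q$ selected by AIC satisfies $e_n(\hat q;C_m(R),K,\eta)\to0$ for all $K\ge1$ and $\eta>0$.

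(b) For every $0\le C<C_m(R)$ there are $K<\infty$ and $\eta>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\hat q}\ e_n(\hat q;C,K,\eta)\ge\frac12 .$$

*Proof:* Given in Appendix III.

The optimal oracle constant is therefore $C_m(R)$ when $R<\infty$. When $R=\infty$, no symmetric mean admits a finite constant. The procedures in (b) may depend on $m$, $\theta_0$, and $K$, none of which AIC uses. Part (a) is a first-order statement. Its proof applies to any deterministic penalty of order $o(n)$, including those of KIC and of the corrected criterion of [9].

For a finite list of densities, the setting of [10] and [11], the result holds in finite samples with no bound on the true density.

*Proposition 5:* Let $m$ be a mean, and let $q_1,\ldots,q_M$, $M\ge2$, be distinct positive densities with

$$R=\max_{i,j}\operatorname{ess\,sup}\frac{q_i}{q_j}<\infty,\qquad I_*=\min_{i\ne j}I(q_i,q_j).$$

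Let $\mathcal P$ consist of all densities with finite divergences to and from the list.

(a) Let $0<\delta<1$, and suppose that $\Delta=(\ln R)\sqrt{2\ln(M^2/\delta)/n}\le I_*/2$. For every $p\in\mathcal P$, the maximum-likelihood choice $\hat q$ satisfies, with probability at least $1-\delta$,

$$L_m(p,\hat q)\le\left(1+\frac{8\Delta\ln^2R}{I_*^2}\right)C_m(R)\min_iL_m(p,q_i).$$

(b) For every $0\le C<C_m(R)$ there is $\eta>0$ such that, for every $n$ and every procedure,

$$\sup_{p\in\mathcal P}P_p\{L_m(p,\hat q)>C\min_iL_m(p,q_i)+\eta\}\ge\frac12 .$$

*Proof:* Given in Appendix III.

The constant is thus optimal for each individual list. In contrast with total variation, it cannot be lowered by returning a density outside the list.

## IV. AIC Criterion and the Minimax Bias

In the present notation, the ranking functions of [9] are

$$D_k=2nL_m(p,q_{\hat\theta_k})-2nE_p\ln p .$$

There it is shown that $E\{\mathrm{AIC}_k-D_k\}\to0$ when $p$ belongs to the $k$th family. This section finds how much misspecification that property tolerates.

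Fix $j\in\mathcal K$, a point $\theta_\infty\in\Theta_j$ interior to $\Theta$, and $h\in\mathbb R^d$. Let

$$\theta_0=\theta_\infty+h/\sqrt n,\qquad q_0=q_{\theta_0}.$$

A nonzero $h$ allows the $j$th family to be underfitted on the scale at which the penalty of AIC matters. For a sequence $\epsilon=\epsilon_n\to0$, let

$$\mathcal N_n=\{p:\ |p/q_0-1|\le\epsilon,\ E_pt=E_0t\}.$$

The case $h=0$, $\epsilon=0$ is that of [9]. Below, $T$ ranges over all statistics integrable under $q_0$, with no restriction on their variance.

*Proposition 6:* Let Assumption A hold. Let $m$ be a mean such that $x\mapsto m(1,x)$ is twice continuously differentiable near $1$, with derivative $\gamma$ at $1$.

(a) For every $k\in\mathcal K$ with $k\ge j$,

$$\inf_T\sup_{p\in\mathcal N_n}\big|E_p\{T-D_k\}\big|=\frac{\gamma}{12}\,n\epsilon^3+o(1+n\epsilon^3).$$

(b) For the difference between the $j$th family and the largest,

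$$\inf_T\sup_{p\in\mathcal N_n}\big|E_p\{T-(D_j-D_d)\}\big|=\gamma\,n\epsilon^2\,V(q_0,q_{\theta_j^*})+o(1+\sqrt n\,\epsilon^2).$$

If $h$ has a nonzero coordinate beyond the $j$th, then $V(q_0,q_{\theta_j^*})$ is of exact order $n^{-1/2}$.

The worst-case biases of $T=\mathrm{AIC}_k$ in (a) and of $T=\mathrm{AIC}_j-\mathrm{AIC}_d$ in (b) have these same expansions.

*Proof:* Given in Appendix IV.

Every smooth symmetric mean has $\gamma=1/2$, so the leading term in (a) is $n\epsilon^3/24$. A uniformly asymptotically unbiased criterion exists exactly when $\epsilon=o(n^{-1/3})$, and AIC is then such a criterion.

A bias common to all candidates does not affect selection, and (b) removes it. When $h$ has a nonzero coordinate beyond the $j$th, the corresponding condition for differences is $\epsilon=o(n^{-1/4})$.

Both thresholds come from the reverse divergence. For the directed divergence alone, $\gamma=0$, and equation (11) below shows that the bias of AIC vanishes for every $\epsilon\to0$.

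## V. Example of Polynomial Regression

Consider a random-design version of the example in [9]. An observation is a pair $y=(x,z)$, and all densities, including the true one, are joint densities. Under the candidates, $x$ is uniform on an interval, and $z$ given $x$ is normal with polynomial mean and unknown variance. Take $\Theta$ large enough to contain the projections below.

Let $q_0$ have mean function $f$ and variance $\sigma^2$. Let $f_k$ be the least squares projection of $f$ onto the $k$th family, and suppose that $g=f-f_k\ne0$. Then $q_{\theta_k^*}$ has mean function $f_k$ and variance $\sigma^2+\|g\|_2^2$, with norms taken under the design law. Since

$$\sup_u\left\{\frac{(u+g(x))^2}{\sigma^2+\|g\|_2^2}-\frac{u^2}{\sigma^2}\right\}=\frac{g(x)^2}{\|g\|_2^2},$$

the likelihood ratio is bounded:

$$\operatorname{ess\,sup}\frac{q_0}{q_{\theta_k^*}}=\sqrt{1+\frac{\|g\|_2^2}{\sigma^2}}\ \exp\left\{\frac{\|g\|_\infty^2}{2\|g\|_2^2}\right\}.$$

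When a quadratic is compared with a cubic, $g$ is a multiple of the third Legendre polynomial, so $\|g\|_\infty^2=7\|g\|_2^2$. Proposition 4 gives the following constants.

| Ranking function | Optimal oracle constant | Limit as $g\to0$ |
|---|---|---|
| Directed divergence | $1$ | $1$ |
| Geometric mean | $e^{7/4}(1+\lVert g\rVert_2^2/\sigma^2)^{1/4}$ | $\approx5.75$ |
| Average or harmonic mean | $e^{7/2}(1+\lVert g\rVert_2^2/\sigma^2)^{1/2}$ | $\approx33.1$ |

These constants are finite because the underfitted model inflates its variance. If the candidates share a fixed variance, then $R=\infty$, and no procedure has a finite constant for any symmetric mean.

## VI. Conclusion

In the settings considered, a criterion designed for a symmetrized divergence cannot improve on AIC in the oracle constant or in the leading term of the worst-case bias. This supports the use of AIC in [9], and it also marks where the unbiasedness found there ends. Among symmetric means, the geometric mean loses least under misspecification.

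The lower bounds are worst-case statements. The unfavorable density depends on $n$ and on the procedure. The ratio bound $K$ in Proposition 4(b) does not depend on $n$, but it may be large. A known smoothness bound on the true density could permit better criteria, and that case is not treated here.

## Appendix I

*Proof of Proposition 1.* Let $\lambda=\sqrt R$ and

$$f(u)=u\ln u-u+1,\qquad g(u)=u-1-\ln u.$$

Then $I(q,p)=E_pf(q/p)$ and $I(p,q)=E_pg(q/p)$, and likewise for $r$. Put $\phi=f-\lambda g$ and $\chi=Rf-\lambda g$. It suffices to prove

$$\phi(u)\le\chi(v)\qquad\text{for }0<u\le Rv,\tag{4}$$

since (1) follows on setting $u=q/p$, $v=r/p$ and taking $E_p$.

Direct substitution gives the identities

$$\chi(v)-\phi(Rv)=(R-1-\lambda\ln R)(1+\lambda v),\qquad \chi(v)=-\lambda v\,\phi(1/v).\tag{5}$$

Here $R-1-\lambda\ln R=2\lambda(\sinh\ln\lambda-\ln\lambda)\ge0$. Hence $\phi(Rv)\le\chi(v)$ for all $v>0$.

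Next, $\phi(1)=\phi'(1)=0$ and $\phi''(u)=(u-\lambda)/u^2$. So $\phi$ is nondecreasing on $(0,1]$, nonpositive on $(0,\lambda]$, and convex on $[\lambda,\infty)$. Consequently,

$$\phi(u)\le\max\{0,\phi(U)\}\qquad\text{for }0<u\le U.\tag{6}$$

Since $\phi(R)\le\chi(1)=0$, (6) shows that $\phi\le0$ on $(0,R]$. By the second identity in (5), $\chi(v)\ge0$ for $v\ge1/R$.

If $Rv\le1$, monotonicity gives $\phi(u)\le\phi(Rv)\le\chi(v)$. If $Rv>1$, then (6) gives $\phi(u)\le\max\{0,\phi(Rv)\}\le\chi(v)$. This proves (4). ∎

*Proof of Proposition 2.* Monotonicity and homogeneity give $m(1,Rx)\le Rm(1,x)$, so $C_m(R)\le R$. For $m_\alpha$, the ratio $m(1,Rx)/m(1,x)$ tends to $R$ as $x\to\infty$ if $\alpha<1$, and as $x\to0$ if $\alpha>1$. For $\alpha=1$ it equals $\sqrt R$ identically.

For a symmetric mean, $H(x)=m(1,x)/\sqrt x$ satisfies $H(1/x)=H(x)$, and

$$C_m(R)=\sqrt R\,\sup_{x>0}\frac{H(Rx)}{H(x)}.$$

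Taking $x=R^{-1/2}$ gives $C_m(R)\ge\sqrt R$. If equality holds for all $R\ge1$, then $H$ is nonincreasing. Together with $H(1/x)=H(x)$ and $H(1)=1$, this forces $H\equiv1$. ∎

## Appendix II

Lyapunov's convexity theorem states that the range of a finite nonatomic measure with values in a finite-dimensional space is convex [17]. It supplies the perturbations for all the lower bounds.

*Lemma 1:* Let $q$ be a density, $S$ a measurable set, and $\xi$ a positive random variable with mean one and at most two values. Let $\Phi$ be a finite set of $q$-integrable functions containing the constant $1$. Let $T(y_1,\ldots,y_n)$ be integrable under $q$, and let $\zeta>0$.

There is a density $p=qW$, with $W=1$ off $S$ and $W$ taking the values of $\xi$ on $S$, such that $|E_pT-E_qT|\le\zeta$ and

$$\int_S\phi\,F(W)\,q\,d\mu=E\{F(\xi)\}\int_S\phi\,q\,d\mu\tag{7}$$

for all $\phi\in\Phi$ and all real functions $F$. In particular, $E_p\phi=E_q\phi$ for $\phi\in\Phi$.

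*Proof:* Let $\xi$ equal $\xi_1\ge1$ with probability $\pi$, and $\xi_2\le1$ otherwise. Choose a finite linear combination $T'$ of indicators of measurable rectangles with

$$E_q|T-T'|\le\zeta/(1+\xi_1^n).$$

Add the indicators of all sides of these rectangles to $\Phi$.

By Lyapunov's theorem there is $S'\subset S$ with $\int_{S'}\phi q\,d\mu=\pi\int_S\phi q\,d\mu$ for all $\phi\in\Phi$. Set $W=\xi_1$ on $S'$ and $W=\xi_2$ on $S\setminus S'$. Then (7) holds, and $p$ is a density.

Each side of each rectangle has the same probability under $p$ and $q$, so $E_pT'=E_qT'$. The claim follows from $E_p|T-T'|\le\xi_1^nE_q|T-T'|$. ∎

*Proof of Proposition 3.* The function $C_m$ is nondecreasing, and $C_m(R)\le(R/\rho)C_m(\rho)$ for $0<\rho<R<\infty$. It is therefore left continuous. So there are $0<\rho<\operatorname{ess\,sup}q/r$ and $x>0$ with

$$m(1,\rho x)>C\,m(1,x).$$

Let $S=\{q>\rho r\}$ and $\omega=\int_Sq\,d\mu>0$. Then $\int_Sr\,d\mu\le\omega/\rho$.

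For $u>0$, let $\xi$ equal $e^u$ with probability

$$\pi=\frac{1-e^{-\rho xu}}{e^u-e^{-\rho xu}},$$

and $e^{-\rho xu}$ otherwise. Then $E\xi=1$. Put $a=E\{\xi\ln\xi\}>0$ and $b=-E\ln\xi>0$. As $u\to\infty$, $\pi e^u\to1$, so $a/u\to1$ and $b/u\to\rho x$. By homogeneity and continuity of $m$, we can fix $u$ so large that

$$m(\omega a,\omega b)>C\,m\big(\omega a+I(q,r),\ \omega b/\rho+I(r,q)\big)+2.\tag{8}$$

Let $K=\max\{e^u,e^{\rho xu}\}$.

Let $\Phi$ consist of $1$, $\ln(q/r)$, $r/q$, and the coordinates of $t$. Any density $p=qW$ given by Lemma 1 belongs to the class in the proposition. By (7),

$$I(p,q)=\omega a,\qquad I(q,p)=\omega b,$$

$$I(p,r)=\omega a+I(q,r),\qquad I(r,p)=I(r,q)+b\int_Sr\,d\mu .$$

Hence (8) gives $m(\omega a,\omega b)>CL_m(p,r)+2$.

For bounded $F$, the variational inequality states that $I(p_1,p_2)\ge E_{p_1}F-\ln E_{p_2}e^F$. Apply it with $F=\pm\ln W$. Every density $q'$ with $V(q',q)\le\delta$ then satisfies

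$$I(p,q')\ge\omega a-\ln E_{q'}W\ge\omega a-K\delta,$$

$$I(q',p)\ge-E_{q'}\ln W\ge\omega b-2\delta\ln K .$$

By continuity of $m$, there is $\delta>0$, independent of $n$ and of $W$, such that

$$V(q',q)\le\delta\quad\Longrightarrow\quad L_m(p,q')>CL_m(p,r)+1.\tag{9}$$

Put $\eta=\min\{1,2\delta^2\}$.

Given $n$ and a procedure, let $T$ be the conditional probability of $\{V(\hat q,q)\le\delta\}$ given the sample. If the true density is $q$, the minimum in the proposition is zero. Pinsker's inequality then shows that the event in the proposition has probability at least $1-E_qT$.

If the true density is the $p$ given by Lemma 1 for this $T$, then (9) shows that the event has probability at least $E_qT-\zeta$. One of the two probabilities is at least $(1-\zeta)/2$, and $\zeta$ is arbitrary. ∎

## Appendix III

Some standard consequences of Assumption A are used here and in Appendix IV. Each moment of $t$ is a smooth function of $\theta$. The map $\theta\mapsto q_\theta$ is twice continuously differentiable into $L^1(\mu)$. The divergence $I(q_\theta,q_{\theta'})$ is smooth and lies between two positive multiples of $|\theta-\theta'|^2$. Write

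$$\ell(\theta,\tau)=\beta(\theta)^\top\tau-\psi(\theta),\qquad\tau_0=E_0t,\qquad Z=\frac1n\sum_{i=1}^nt(y_i)-\tau_0 .$$

The log likelihood is $n\ell(\theta,\tau_0+Z)$, and $\ell(\theta,\tau_0)$ equals $-I(q_0,q_\theta)$ up to a constant.

*Proof of Proposition 4.* For $p\in\mathcal F_K$, identity (3) holds, and

$$I(q_\theta,p)=I(q_\theta,q_0)-\int q_\theta\ln(p/q_0)\,d\mu.\tag{10}$$

Since $|\ln(p/q_0)|\le\ln K$, both divergences are bounded and equicontinuous in $\theta$, uniformly over $\mathcal F_K$. The same is then true of $L_m(p,q_\theta)$.

Also, $E_p|Z|^2\le KE_0|t-\tau_0|^2/n$. The normalized log likelihood therefore converges in probability to $\ell(\theta,\tau_0)$, uniformly in $\theta$ and $p$. By compactness and uniqueness, $\hat\theta_k\to\theta_k^*$, where $\theta_d^*=\theta_0$. The selected index $\hat k$ satisfies

$$\ell(\hat\theta_{\hat k},\tau_0+Z)\ge\ell(\hat\theta_d,\tau_0+Z)-o(1),$$

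so $\hat\theta_{\hat k}\to\theta_0$. Consequently, uniformly over $\mathcal F_K$,

$$L_m(p,q_{\hat\theta_k})=L_m(p,q_{\theta_k^*})+o_P(1),\qquad L_m(p,q_{\hat\theta_{\hat k}})=L_m(p,q_0)+o_P(1).$$

By (3) and (2), $L_m(p,q_0)\le C_m(R)L_m(p,q_{\theta_k^*})$ for every $k$ when $R<\infty$. This proves (a).

For (b), apply Proposition 3 with $q=q_0$ and with $r=q_{\theta_k^*}$ attaining the maximum that defines $R$. Uniformly over $\mathcal F_K$,

$$\min_kL_m(p,q_{\hat\theta_k})\le\min[L_m(p,q_0),L_m(p,r)]+o_P(1).$$

The claim follows with $\eta/2$ in place of $\eta$. ∎

*Proof of Proposition 5.* Each $\ln(q_i/q_j)$ takes values in $[-\ln R,\ln R]$. By Hoeffding's inequality, its expectation exceeds its sample mean by more than $\Delta$ with probability at most $\delta/M^2$. With probability at least $1-\delta$, therefore,

$$I(p,\hat q)-I(p,q_i)=\int p\ln(q_i/\hat q)\,d\mu\le\Delta\qquad\text{for all }i.$$

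On this event, if $q_i\ne\hat q$, then

$$I_*\le\int q_i\ln(q_i/\hat q)\,d\mu\le\Delta+2V(p,q_i)\ln R .$$

So $V(p,q_i)\ge I_*/(4\ln R)$. By Pinsker's inequality, both $I(p,q_i)$ and $I(q_i,p)$ are at least $c=I_*^2/(8\ln^2R)$. Together with (1), this gives

$$I(p,\hat q)\le(1+\Delta/c)\,I(p,q_i),\qquad I(\hat q,p)\le(1+\Delta/c)\,R\,I(q_i,p).$$

Hence $L_m(p,\hat q)\le(1+\Delta/c)C_m(R)L_m(p,q_i)$. This also holds when $q_i=\hat q$, since $C_m(R)\ge1$. Part (a) follows.

Part (b) is Proposition 3 with $t=0$, applied to a pair attaining $R$. ∎

## Appendix IV

*Proof of Proposition 6.* Throughout, $n$ is large, $k\ge j$, and all remainders are uniform over $p\in\mathcal N_n$. Write $p=q_0(1+w)$, and let $s$ be the score of the full family at $\theta_0$. The score is affine in $t$, so

$$|w|\le\epsilon,\qquad E_0w=0,\qquad E_0\{sw\}=0 .$$

Also, $E_pZ=0$ and $E_p|Z|^i=O(n^{-i/2})$ for $1\le i\le4$.

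*Step 1: The directed divergence.* This is the calculation of [2], with uniform remainders. Let $\tau_\infty$ and $\Sigma$ be the mean and covariance of $t$ under $q_{\theta_\infty}$. On $\Theta_k$, the function $\ell(\cdot,\tau_\infty)$ has its unique maximum at the relative interior point $\theta_\infty$, and this maximum is nondegenerate.

By compactness and the implicit function theorem, $\ell(\cdot,\tau)$ has a unique maximizer $G_k(\tau)$ on $\Theta_k$ for $\tau$ near $\tau_\infty$, and $G_k$ is smooth. If $J$ is the Jacobian of $\beta$ along $\Theta_k$ at $\theta_\infty$, then

$$(\beta\circ G_k)'(\tau_\infty)=J(J^\top\Sigma J)^{-1}J^\top .$$

It follows that $\theta_k^*=G_k(\tau_0)=\theta_0+O(n^{-1/2})$, and

$$\hat\theta_k-\theta_k^*=G_k'(\tau_0)Z+O(|Z|^2),\qquad|\hat\theta_k-\theta_k^*|=O(|Z|).$$

These bounds hold for small $Z$ by Taylor's formula, and for all other $Z$ because $\Theta$ is bounded. In particular, $E_p\hat\theta_k=\theta_k^*+O(1/n)$.

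Let $D_k^0=2nI(p,q_{\hat\theta_k})-2nE_p\ln p=-2n\ell(\hat\theta_k,\tau_0)$. Then $D_k^0-\mathrm{AIC}_k=2n\beta(\hat\theta_k)^\top Z-2k$. Since $\operatorname{Cov}_pt=\Sigma+O(\epsilon+n^{-1/2})$,

$$\begin{aligned}E_p\{D_k^0-\mathrm{AIC}_k\}&=2\operatorname{tr}\{(\beta\circ G_k)'(\tau_0)\operatorname{Cov}_pt\}-2k+O(n^{-1/2})\\&=O(\epsilon+n^{-1/2}).\end{aligned}\tag{11}$$

*Step 2: The effect of symmetrizing.* Put $A_0=I(p,q_0)$ and $B_0=I(q_0,p)$. Expanding the logarithms gives

$$A_0=\tfrac12E_0w^2-\tfrac16E_0w^3+O(E_0w^4),\qquad B_0=\tfrac12E_0w^2-\tfrac13E_0w^3+O(E_0w^4).$$

Thus $B_0-A_0=O(\epsilon A_0)$, and

$$\kappa(p):=m(A_0,B_0)-A_0=-\frac\gamma6E_0w^3+O(\epsilon^4).\tag{12}$$

For $\theta=\theta_0+\nu\in\Theta$, write $I(p,q_\theta)=A_0+a$ and $I(q_\theta,p)=B_0+b$. By (3), $a=I(q_0,q_\theta)$, which is of exact order $|\nu|^2$. The two directed divergences within the family have the same Hessian at $\theta_0$, so $I(q_\theta,q_0)=a+O(|\nu|^3)$. Moreover, $q_\theta-q_0-q_0\nu^\top s$ has $L^1$ norm $O(|\nu|^2)$. Using (10) and $E_0\{sw\}=0$,

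$$b-a=E_0\{\nu^\top s\,[w-\ln(1+w)]\}+O(\epsilon|\nu|^2+|\nu|^3).\tag{13}$$

The expectation in (13) equals $\frac12E_0\{w^2\nu^\top s\}+O(\epsilon^3|\nu|)$. By the Cauchy–Schwarz inequality it is also $O(\epsilon\sqrt{A_0}\,|\nu|)$, and hence $O(\epsilon(A_0+a))$. Therefore

$$|a|+|b|=O(|\nu|^2+\epsilon^2|\nu|),$$

$$|(B_0+b)-(A_0+a)|=O\big((\epsilon+|\nu|)(A_0+a)\big).$$

At every nonzero point of the segment from $(A_0,B_0)$ to $(A_0+a,B_0+b)$, the ratio $z$ of the second coordinate to the first is thus $1+O(\epsilon+|\nu|)$. Let $\varphi(z)=m(1,z)$. For $|\nu|$ below a small constant, the gradient of $m$ at such a point is

$$\big(\varphi(z)-z\varphi'(z),\ \varphi'(z)\big)=(1-\gamma,\gamma)+O(\epsilon+|\nu|).$$

Integrating along the segment gives

$$L_m(p,q_\theta)-I(p,q_\theta)=\kappa(p)+\frac\gamma2E_0\{w^2\nu^\top s\}+O(\epsilon^3|\nu|+\epsilon|\nu|^2+|\nu|^3).\tag{14}$$

For the remaining $\nu$, (14) holds because all its terms are bounded.

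*Step 3: The bias of AIC.* Let $g_k=(\theta_k^*-\theta_0)^\top s$. Then $E_0g_k=0$, $E_0|g_k|=O(n^{-1/2})$, and $g_d=0$. Put $\theta=\hat\theta_k$ in (14), take expectations, and use Step 1:

$$E_p\{D_k-\mathrm{AIC}_k\}=2n\kappa(p)+\gamma nE_0\{w^2g_k\}+O(\sqrt n\,\epsilon^3+\epsilon+n^{-1/2}).$$

Since $\sqrt n\,\epsilon^2\le\sqrt\epsilon\,(1+n\epsilon^3)$, (12) gives

$$E_p\{D_k-\mathrm{AIC}_k\}=-\frac{\gamma n}3E_0w^3+o(1+n\epsilon^3).\tag{15}$$

In a difference, $\kappa(p)$ cancels, and

$$E_p\{(D_j-D_d)-(\mathrm{AIC}_j-\mathrm{AIC}_d)\}=\gamma nE_0\{w^2g_j\}+o(1+\sqrt n\,\epsilon^2).\tag{16}$$

The Chebyshev polynomial bound $|w^3-\frac34\epsilon^2w|\le\epsilon^3/4$ and $E_0w=0$ give $|E_0w^3|\le\epsilon^3/4$. Since $0\le w^2\le\epsilon^2$ and $E_0g_j=0$, also $|E_0\{w^2g_j\}|\le\frac12\epsilon^2E_0|g_j|$. The $L^1$ expansion of $q_\theta$ gives

$$\tfrac12E_0|g_j|=V(q_0,q_{\theta_j^*})+O(1/n).$$

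This proves both upper bounds for AIC.

If $h$ has a nonzero coordinate beyond the $j$th, then $|\theta_j^*-\theta_0|$ is of exact order $n^{-1/2}$. So is $E_0|g_j|$, because the Fisher information is nonsingular.

*Step 4: The lower bounds.* Fix a statistic $T$. Lemma 1 is applied with $q=q_0$, with $\Phi$ consisting of $1$ and the coordinates of $t$, and with $\zeta=1/n$.

For (a), apply it to $T-\mathrm{AIC}_k$ with $S$ the whole space. Let $\xi-1$ equal $\pm\epsilon$ with probability $1/3$ and $\mp\epsilon/2$ with probability $2/3$. The two choices of sign give $p_+,p_-\in\mathcal N_n$ with $E_0w^3=\pm\epsilon^3/4$. Under these densities, the expectations of $T-\mathrm{AIC}_k$ differ by at most $2/n$. By (15), the two values of $E_p\{T-D_k\}$ differ by

$$\gamma n\epsilon^3/6+o(1+n\epsilon^3),$$

with a remainder bounded independently of $T$. One of them is at least half of this difference in absolute value.

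For (b), apply the lemma to $T-(\mathrm{AIC}_j-\mathrm{AIC}_d)$, with $\xi=1\pm\epsilon$ equally likely. Take first $S=\{g_j>0\}$ and then $S=\{g_j<0\}$. The resulting densities lie in $\mathcal N_n$ and have $E_0\{w^2g_j\}=\pm\frac12\epsilon^2E_0|g_j|$. The same comparison, with (16) in place of (15), gives the stated bound. ∎
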